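# A Nash embedding theorem for separable Riemannian Hilbert manifolds in a renormed Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every integer $k\ge 2$ we construct one norm on $\ell_2$ for which every separable $\mathcal C^\infty$ Hilbert manifold with a strong $\mathcal C^\infty$ Riemannian metric has a $\mathcal C^\infty$ isometric embedding. The norm is of class $\mathcal C^k$ off the origin, and on the unit sphere it is as close as desired to the Hilbert norm in the $\mathcal C^k$ sense. Near each embedded manifold the metric projection is single-valued, and it is of class $\mathcal C^{k-1}$ off the manifold. The order $k$ cannot be infinite: for every equivalent norm on $\ell_2$ that is $\mathcal C^\infty$ off the origin, some complete $\mathcal C^\infty$ metric on $\ell_2$ has no $\mathcal C^\infty$ isometric immersion near the origin. Consequently, no manifold of this class contains all the others.

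**Keywords:** Isometric embedding; Hilbert manifold; Universal space; Smooth norm; Metric projection; Submanifold

## 1. Introduction

J. Nash proved in 1956 [11] that a Riemannian manifold which is

(i) of class $\mathcal C^\infty$, with a countable base, and

(ii) of finite dimension,

can be realized as a $\mathcal C^\infty$ submanifold of a Euclidean space, with the metric induced by the ambient norm. The single space $\ell_2$ therefore contains all these manifolds. In variational analysis, this allows an abstract manifold to be treated as a constraint set with a smooth metric projection. We ask what remains of this theorem when (ii) is dropped.

The question is prompted by the work of R. Correa, D. Salas and L. Thibault [5]. Building on Holmes [8] and on Poly and Raby [13], they showed that the metric projection onto a $\mathcal C^{p+1}$ submanifold of a Hilbert space is $\mathcal C^p$ on a neighborhood governed by prox-regularity. The converse problem was recently settled by Salas [14]. At the end of [5], the authors stress that their method depends on the smoothness of the norm. They also propose two further settings, uniformly convex spaces and Riemannian manifolds, where prox-regularity had been studied in [2] and [3].

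We show that all separable Riemannian Hilbert manifolds are submanifolds of *one* uniformly convex renorming of $\ell_2$. Its norm can have any finite order of smoothness (Theorem 2.3), but it cannot be $\mathcal C^\infty$ (Theorem 2.4). The existence proof has four steps:

1. The manifold is embedded in $\ell_2$ with a uniformly small error in the metric.
2. The embedding is twisted at high frequency, so that a tangent vector determines its base point with great precision.
3. The base point is recovered by a metric projection. This turns the error into a $\mathcal C^k$-small perturbation of the norm.
4. All sufficiently small and regular perturbations are shown to be restrictions of one function to linear subspaces.

Without a metric, the embedding problem for separable Hilbert manifolds is classical [6]. The closest isometric result known to us is that of Burago and Ivanov [4], who embed a compact Finsler manifold in a finite-dimensional normed space depending on the manifold. The idea of fitting the norm to the embedding comes from there.

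The twisting goes back to Nash [10], with the circle replaced here by Schoenberg's Gaussian map [15]. A rescaling like that of step 2 appears in Gromov's compression lemma [7]. Step 4 combines a blocking argument in the spirit of [9] with the series expansion of Banach and Mazur [1]. The obstruction for $\mathcal C^\infty$ norms uses random sign tensors, as in Varopoulos [16], together with Borel's lemma and a diagonal argument.

Section 2 sets up the problem and states the two theorems. Section 3 treats the metric projection and the Gaussian map. The theorems are proved in Sections 4 and 5, and Section 6 discusses their scope.

## 2. Geometric concepts and problem formulation

All spaces are real. We put $X=\ell_2$ and identify every separable infinite-dimensional Hilbert space with $X$ when convenient. For a Hilbert space $Y$, we write $B_Y(y,r)$ for an open ball, $\mathbb B_Y$ for the closed unit ball, $\mathbb S_Y$ for the unit sphere, and $\mathcal L(Y)$ for the bounded operators. The symbol $\|\cdot\|$ always refers to the Hilbert structure.

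Derivatives are in the sense of Fréchet, and *smooth* means $\mathcal C^\infty$. A norm is called smooth when it is smooth off the origin. For a mapping $f$ of class $\mathcal C^m$ near a set $A$, let
$$\|f\|_{m,A}:=\max_{0\le j\le m}\ \sup_{x\in A}\|D^jf(x)\|.$$

A set $S\subseteq Y$ is a *smooth submanifold at* $y_0\in S$ if a smooth diffeomorphism of a neighborhood $U$ of $y_0$ onto an open set $U'$ maps $U\cap S$ onto the intersection of $U'$ with a closed subspace.

**Definition 2.1.** A *Riemannian Hilbert manifold* $(M,g)$ is a separable metrizable smooth manifold without boundary, modeled on a closed subspace of $X$, with a smooth field $g$ of inner products that induce the topologies of the tangent spaces.

A smooth mapping $u:M\to Y$ is an *embedding* if it is a homeomorphism onto its image and each $Du(p)$ is bounded below. Given an equivalent norm $N$ on $Y$, we call $u$ *isometric* if
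$$N(Du(p)\xi)^2=g_p(\xi,\xi)\qquad\text{for all }p\in M,\ \xi\in T_pM.$$

The image of an embedding is a smooth submanifold at each of its points. It need not be closed.

**Definition 2.2.** Let $k\ge2$ be an integer and $0<\varepsilon<1$. A norm $N$ on $Y$ is *$(k,\varepsilon)$-Hilbertian* if it is $\mathcal C^k$ on $Y\setminus\{0\}$ and
$$\big\|N^2-\|\cdot\|^2\big\|_{k,\mathbb S_Y}\le\varepsilon.$$

For such a norm, $Q=N^2$ is $\mathcal C^1$ on $Y$, and homogeneity gives $I\le\nabla^2Q\le3I$ off the origin. Hence
$$\|\nabla Q(w)\|\le3\|w\|,\qquad \tfrac12\|h\|^2\le Q(w+h)-Q(w)-\langle\nabla Q(w),h\rangle\le\tfrac32\|h\|^2. \tag{1}$$
In particular, $N$ is uniformly convex and uniformly smooth.

These norms are easy to produce. If $f$ is a $\mathcal C^k$ function near $\mathbb S_Y$, put $N_f(0)=0$ and
$$N_f(w)^2:=\|w\|^2\Big(1+\tfrac12f\big(\tfrac{w}{\|w\|}\big)+\tfrac12f\big(-\tfrac{w}{\|w\|}\big)\Big). \tag{2}$$
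By the chain rule, $\|N_f^2-\|\cdot\|^2\|_{k,\mathbb S_Y}\le C_k\|f\|_{k,\mathbb S_Y}$, where $C_k$ depends only on $k$. If this bound is at most $\varepsilon<1$, then $N_f^2$ is convex, even, $2$-homogeneous and positive off the origin. Thus $N_f$ is a $(k,\varepsilon)$-Hilbertian norm.

We will use one formula for partitions of unity. If $\theta_j:M\to[0,1]$, $j\ge1$, are smooth and the interiors of the sets $\{\theta_j=1\}$ cover $M$, then
$$\phi_j:=\sin\big(\tfrac\pi2\theta_j\big)\prod_{i<j}\cos\big(\tfrac\pi2\theta_i\big) \tag{3}$$
defines a locally finite family with $\sum_j\phi_j^2=1$. A *radial bump* is a function $\zeta(\|\cdot-x_0\|^2)$, where $\zeta:\mathbb R\to[0,1]$ is smooth with compact support. Each of its derivatives is bounded.

Given a norm $N$ and a set $S$, let $d_S$ be the distance to $S$ for $N$. We write $P_S(y)$ for the nearest point to $y$ in $S$ when there is exactly one. Our results are the following.

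**Theorem 2.3.** *Let $k\ge2$ be an integer and $0<\varepsilon<1$. There is a $(k,\varepsilon)$-Hilbertian norm $N$ on $X$ such that every Riemannian Hilbert manifold has a smooth isometric embedding into $(X,N)$.*

*Moreover, the image $S$ has an open neighborhood $W$ such that*

- *$P_S$ is well defined and continuous on $W$;*
- *$P_S$ is of class $\mathcal C^{k-1}$ and $d_S$ is of class $\mathcal C^k$ on $W\setminus S$.*

**Theorem 2.4.** *Let $N$ be any smooth equivalent norm on $X$. For every integer $m\ge1$ and every $0<\varepsilon<1$, there is a smooth Riemannian metric $g$ on $X$ such that*

- *$\|g-\langle\cdot,\cdot\rangle\|_{m,X}\le\varepsilon$, so that $g$ is complete;*
- *no neighborhood of the origin in $(X,g)$ has a smooth isometric mapping into $(X,N)$.*

## 3. Metric projection onto submanifolds and the Gaussian map

For the Hilbert norm, the next proposition is essentially [5, Theorem 5.1]. Its proof follows the implicit function method of [8,13].

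**Proposition 3.1.** *Let $N$ be a $(2,\varepsilon)$-Hilbertian norm on $Y$, and let $S$ be a smooth submanifold at $y_0$. Then $P_S$ is well defined and continuous on an open neighborhood $W$ of $y_0$.*

*If $y\in W$ and $N^2$ is $\mathcal C^k$ near $y-P_S(y)$, where $2\le k\le\infty$, then $P_S$ is $\mathcal C^{k-1}$ and $d_S^2$ is $\mathcal C^k$ near $y$.*

**Proof.** Let $\sigma$ parametrize a neighborhood of $y_0$ in $S$, with $\sigma(0)=y_0$ and $D\sigma(0)$ a linear isometry. On a small closed ball $V$ centered at $0$ we have $\|D^2\sigma\|\le C$ and $\|\sigma(z)-\sigma(z')\|\ge\frac12\|z-z'\|$. Put $Q=N^2$ and $J_y(z)=Q(y-\sigma(z))$. By (1),
$$J_y(z')\ge J_y(z)+DJ_y(z)(z'-z)+\Big(\tfrac18-\tfrac{3C}2\|y-\sigma(z)\|\Big)\|z'-z\|^2 .$$
After shrinking $V$, the functions $J_y$ with $y$ near $y_0$ are therefore strongly convex on $V$, with a common constant. Each has a unique minimizer $z(y)$. This minimizer is continuous in $y$, since $y\mapsto J_y$ is continuous for the supremum norm, and $z(y_0)=0$.

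For $y$ close to $y_0$, the point $z(y)$ is interior to $V$, and every point of $S\setminus\sigma(V)$ is farther from $y$ than $y_0$ is. Hence $P_S(y)=\sigma(z(y))$, and $z(y)$ solves $\nabla J_y(z)=0$.

Under the additional hypothesis, this equation is of class $\mathcal C^{k-1}$ near $(y,z(y))$. Its derivative in $z$ is invertible by strong convexity, so $P_S$ is $\mathcal C^{k-1}$ near $y$. Finally, $\nabla d_S^2(y)=\nabla Q(y-P_S(y))$. □

Let $X^{\otimes n}$ denote the Hilbert tensor powers of $X$, and define
$$\Phi(x):=e^{-\|x\|^2/2}\Big(\frac{x^{\otimes n}}{\sqrt{n!}}\Big)_{n\ge0}\in\bigoplus_{n\ge0}X^{\otimes n}.$$
This mapping is smooth, and
$$\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/2}. \tag{4}$$
Let $H$ be the closed linear span of $\Phi(X)$, and let $\ell_2(H)$ be the Hilbert sum of countably many copies of $H$. For $x,v\in X$ and $s\in\mathbb R$, put
$$\Theta(x,v,s):=D\Phi(x)v+s\Phi(x).$$
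Differentiating (4) gives $\|\Theta(x,v,s)\|^2=\|v\|^2+s^2$.

**Lemma 3.2.** *Let $(\phi_j)$ be as in (3), let $\psi_j$ be a chart of $M$ defined near the support of $\phi_j$, and let $\lambda_j>0$. Then*
$$u:=\big(\lambda_j^{-1}\phi_j\,\Phi(\lambda_j\psi_j)\big)_j$$
*is a smooth embedding of $M$ into $\ell_2(H)$, and*
$$Du\,\xi=\big(\Theta(\lambda_j\psi_j,\ \phi_jD\psi_j\xi,\ \lambda_j^{-1}D\phi_j\xi)\big)_j, \tag{5}$$
$$\|Du\,\xi\|^2=\sum_j\phi_j^2\|D\psi_j\xi\|^2+\sum_j\lambda_j^{-2}(D\phi_j\xi)^2. \tag{6}$$

**Proof.** Smoothness follows from local finiteness, and the formulas follow by differentiation. By (6), each $Du(p)$ is bounded below.

Suppose that $u(p_n)\to u(p)$, and choose $j$ with $\phi_j(p)>0$. Taking norms in the $j$th component gives $\phi_j(p_n)\to\phi_j(p)$. Then $\Phi(\lambda_j\psi_j(p_n))\to\Phi(\lambda_j\psi_j(p))$, and (4) gives $p_n\to p$. □

We now show that a field of quadratic forms on $X$ can be read off from the vectors $\Theta(x,v,s)$ with uniform estimates.

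**Proposition 3.3.** *For every integer $m\ge2$ there are $s_0\in\,]0,1[$ and $C>0$ with the following property. For every smooth $A:X\to\mathcal L(X)$ there is a smooth even function $f:H\to\mathbb R$ such that*

(a) *$f=0$ on $\frac14\mathbb B_H$, and $\|f\|_{m,2\mathbb B_H}\le C\|A\|_{m,X}$;*

(b) *if $w=\Theta(x,v,s)$ and $A(x)=0$, then $f(w)=0$;*

(c) *if $w=\Theta(x,v,s)$, $|s|\le s_0\|v\|$ and $\|w\|\ge\frac13$, then $f(w)=\langle A(x)v,v\rangle$.*

**Proof.** Let $K$ be the closure of the range of $\Theta$. Fix $v_0\in\mathbb S_X$ and put $w_0=\Theta(0,v_0,0)=(0,v_0,0,\dots)$. We first show that $K$ is a smooth submanifold at $w_0$.

With $a=e^{-\|x\|^2/2}(s-\langle x,v\rangle)$ and $b=e^{-\|x\|^2/2}v$, the first three components of $\Theta(x,v,s)$ are
$$a,\qquad ax+b,\qquad \tfrac1{\sqrt2}(a\,x\otimes x+x\otimes b+b\otimes x). \tag{7}$$
Their derivative at $(0,v_0,0)$ is
$$(x',v',s')\mapsto\Big(s'-\langle x',v_0\rangle,\ v',\ \tfrac1{\sqrt2}(x'\otimes v_0+v_0\otimes x')\Big).$$
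The last entry has norm at least $\|x'\|$, so $D\Theta(0,v_0,0)$ is bounded below. Thus $\Theta$ maps a neighborhood $V$ of $(0,v_0,0)$ diffeomorphically onto a submanifold.

Suppose that $\Theta(x_n,v_n,s_n)\to w_0$. Then $(v_n)$ and $(s_n)$ are bounded. So is $(x_n)$, since otherwise the second entry of (7) would tend to $0$ along a subsequence. The three entries now give in turn $a_n\to0$, $b_n\to v_0$ and $x_n\to0$. Hence $(x_n,v_n,s_n)\to(0,v_0,0)$.

It follows that all preimages of points near $w_0$ lie in $V$. Since a submanifold is locally closed, $K$ coincides with $\Theta(V)$ near $w_0$.

Apply Proposition 3.1 to $K$ with the Hilbert norm. There is $\delta\in\,]0,1[$ such that, for $w\in B_H(w_0,\delta)$, the equation
$$\Theta(\mathbf x(w),\mathbf v(w),\mathbf s(w))=P_K(w) \tag{8}$$
has exactly one solution in $X\times X\times\mathbb R$. This solution is smooth in $w$. After reducing $\delta$, its derivatives up to order $m$ are bounded on that ball.

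We spread this information by symmetry. By (4), every surjective affine isometry $\tau=R+x_0$ of $X$ induces an orthogonal operator $\hat\tau$ of $H$, and
$$\hat\tau\Theta(x,v,s)=\Theta(\tau x,Rv,s),\qquad t\,\Theta(x,v,s)=\Theta(x,tv,ts).$$
The operators $\hat\tau$ preserve $K$ and act transitively on
$$\Sigma:=\{\Theta(x,v,0):x\in X,\ v\in\mathbb S_X\}.$$
Therefore (8) has a unique solution, smooth in $w$, on the symmetric open cone
$$\Omega:=\{w\ne0:d_\Sigma(w/\|w\|)<\delta\}.$$
It satisfies $\mathbf x(tw)=\mathbf x(w)$ and $\mathbf v(tw)=t\mathbf v(w)$ for $t\neq0$. On $\Omega\cap\{\frac14\le\|w\|\le2\}$, the mapping $\mathbf v$ is bounded, and so are the derivatives of $\mathbf x$ and $\mathbf v$ of orders $1,\dots,m$.

Put $q(w)=1-\|\mathbf v(w)\|^2/\|w\|^2$. Since $K$ is a union of lines through $0$, the vector $w-P_K(w)$ is orthogonal to $P_K(w)$. For a unit vector $w\in\Omega$, we thus have $q(w)=\|w-P_K(w)\|^2+\mathbf s(w)^2$, and
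$$d_\Sigma(w)\le\|w-P_K(w)\|+|\mathbf s(w)|+1-\|\mathbf v(w)\|\le3\sqrt{q(w)}. \tag{9}$$

Let $s_0=\delta/12$. Choose a smooth $\chi$ equal to $1$ on $]-\infty,s_0^2]$ and to $0$ on $[4s_0^2,\infty[$. Choose a smooth $\zeta$ equal to $0$ on $]-\infty,\frac14]$ and to $1$ on $[\frac13,\infty[$. Define
$$f(w)=\zeta(\|w\|)\,\chi(q(w))\,\langle A(\mathbf x(w))\mathbf v(w),\mathbf v(w)\rangle\quad\text{on }\Omega,$$
and $f=0$ elsewhere. By (9), $f$ vanishes where $d_\Sigma(w/\|w\|)\ge\delta/2$, so it is smooth on $H$. It is even, and the chain rule gives (a).

If $w=\Theta(x,v,s)$ belongs to $\Omega$, then the solution of (8) is $(x,v,s)$. This gives (b). Under the hypotheses of (c), we have
$$d_\Sigma(w/\|w\|)\le2|s|/\|w\|\le 2s_0.$$
Hence $w\in\Omega$ and $q(w)=s^2/\|w\|^2\le s_0^2$, which proves (c). □

## 4. A universal norm of each finite order of smoothness

We begin by reducing the problem to nearly flat metrics on open subsets of $X$. No bound on their derivatives is claimed at this stage.

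**Lemma 4.1.** *Let $(M,g)$ be a Riemannian Hilbert manifold and $0<\eta<1$. There are an open set $O\subseteq X$, a smooth embedding $\iota:M\to O$, and a smooth $G:O\to\mathcal L(X)$ with $\|G\|_{0,O}\le\eta$, such that*
$$g_p(\xi,\xi)=\|v\|^2+\langle G(\iota(p))v,v\rangle,\qquad v=D\iota(p)\xi .$$

**Proof.** Each point of $M$ has a chart $\psi$ on whose domain
$$\big|\|D\psi\,\xi\|^2-g(\xi,\xi)\big|\le\tfrac\eta4g(\xi,\xi).$$
Since $M$ is metrizable, a sufficiently small radial bump in this chart extends by zero to a smooth function on $M$, supported in the chart domain. We take it equal to $1$ near the given point. Its differential is bounded with respect to $g$.

By the Lindelöf property, countably many such bumps $\theta_j$, with charts $\psi_j$, can be used in (3). Each $D\phi_j$ is bounded, so we may choose the $\lambda_j$ with $\sum_j\lambda_j^{-2}(D\phi_j\xi)^2\le\frac\eta4g(\xi,\xi)$. Lemma 3.2 gives an embedding $\iota:M\to\ell_2(H)=X$ such that
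$$\big|g(\xi,\xi)-\|D\iota\,\xi\|^2\big|\le\tfrac\eta2g(\xi,\xi)\le\eta\|D\iota\,\xi\|^2.$$

At a point of $\iota(M)$, let $G_0$ be the symmetric operator that represents $g-\langle\cdot,\cdot\rangle$ on the tangent space and vanishes on the normal space. Then $\|G_0\|\le\eta$. The field $G_0$ is smooth: in a chart where $g$ is represented by an operator $T$, and with $L=D\iota$, it equals
$$L(L^*L)^{-1}(T-L^*L)(L^*L)^{-1}L^*.$$
Near each point of the submanifold $\iota(M)$, extend $G_0$ by composing it with a smooth local retraction. A smooth partition of unity on the union $O$ of these neighborhoods combines the extensions into $G$. □

The next theorem solves the problem with a norm that depends on the manifold.

**Theorem 4.2.** *Let $(M,g)$ be a Riemannian Hilbert manifold, $m\ge2$ an integer and $\alpha>0$. There are a smooth embedding $u:M\to X$ and a smooth even function $f:X\to\mathbb R$, vanishing on $\frac14\mathbb B_X$, such that $\|f\|_{m,2\mathbb B_X}\le\alpha$ and*
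$$g_p(\xi,\xi)=\|w\|^2\big(1+f(w/\|w\|)\big),\qquad w=Du(p)\xi,\quad \xi\ne0. \tag{10}$$
*In particular, for every $0<\varepsilon<1$, the manifold has a smooth isometric embedding into $X$ endowed with some smooth $(m,\varepsilon)$-Hilbertian norm.*

**Proof.** Take $s_0$ and $C$ from Proposition 3.3, and fix $\eta>0$ with $\eta\le s_0^2/4$ and $800C\eta\le\alpha$. By Lemma 4.1 we may assume that $M=O$ is open in $X$ and that
$$g_x(v,v)=\|v\|^2+\langle G(x)v,v\rangle,\qquad \|G\|_{0,O}\le\eta.$$

*A partition of multiplicity two.* Cover $O$ by balls $B_X(x_i,r_i)$, $i\ge1$, such that $B_X(x_i,2r_i)\subseteq O$ and $\|G\|_{m,B_X(x_i,2r_i)}<\infty$. Put
$$O_j=\bigcup_{i\le j}B_X\big(x_i,(2-\tfrac1j)r_i\big).$$
For suitable radial bumps $b_{ij}$, the function $\theta_j=1-\prod_{i\le j}(1-b_{ij})$ equals $1$ on $O_j$ and has its support in $O_{j+1}$. Define $\phi_j$ by (3).

Choose a smooth $h:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,\frac13]$ and to $1$ on $[\frac23,\infty[$. With $\theta_0=0$, put $\omega_j=h(\theta_j)-h(\theta_{j-1})$. All derivatives of each $\phi_j$ and each $\omega_j$ are bounded.

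At a point of $O$, the sequence $(\theta_i)$ has the form $0,\dots,0,t,1,1,\dots$ with $t>0$. If $t$ occupies position $j$, then
$$\phi_j=\sin\tfrac{\pi t}2,\quad\phi_{j+1}=\cos\tfrac{\pi t}2,\quad\omega_j=h(t),\quad\omega_{j+1}=1-h(t),$$
and all the other $\phi_i$ and $\omega_i$ vanish. Consequently, on $O$,
$$0\le\omega_j\le1,\qquad\sum_j\omega_j=1,\qquad\phi_j\ge\tfrac12\ \text{ on }\operatorname{supp}\omega_j. \tag{11}$$

*Choice of the frequencies.* For $x\in O$, define
$$E(x)v=\sum_j\lambda_j^{-2}\langle\nabla\phi_j(x),v\rangle\nabla\phi_j(x).$$
There are numbers $\lambda_j^0\ge1$ such that $\|E\|_{m,O}\le\eta$ whenever $\lambda_j\ge\lambda_j^0$ for all $j$. For any such choice, extend
$$\widetilde A_j:=\omega_j\phi_j^{-2}(G-E)$$
by zero to a smooth mapping on $X$. By (11), $\|\widetilde A_j\|_{0,X}\le8\eta$. Moreover, $\|\widetilde A_j\|_{m,X}\le M_j$ for a constant $M_j$ *independent of the chosen frequencies*.

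Now fix $\lambda_j\ge\max\{\lambda_j^0,M_j/(8\eta)\}$, and put $A_j(y)=\widetilde A_j(y/\lambda_j)$. Then $\|A_j\|_{m,X}\le8\eta$.

*The embedding and the function.* Let $f_j$ correspond to $A_j$ by Proposition 3.3. Define
$$u(x)=\big(\lambda_j^{-1}\phi_j(x)\Phi(\lambda_jx)\big)_j,\qquad f(w)=\sum_jf_j(w_j)\quad\text{for }w=(w_j)\in\ell_2(H)=X.$$
By Lemma 3.2, $u$ is a smooth embedding. Within distance $\frac1{20}$ of a point $w$, only the indices with $\|w_j\|>\frac15$ contribute to $f$, and there are at most $25\|w\|^2$ of them. Thus $f$ is smooth and $\|f\|_{m,2\mathbb B_X}\le800C\eta\le\alpha$. It is also even and vanishes on $\frac14\mathbb B_X$.

To check (10), let $w=Du(x)v$. By homogeneity we may assume $\|w\|=1$. Formulas (5) and (6) give
$$w_j=\Theta(\lambda_jx,\phi_j(x)v,s_j),\qquad\sum_js_j^2=\langle E(x)v,v\rangle,\qquad 1=\|v\|^2+\langle E(x)v,v\rangle .$$
In particular $\|v\|^2\ge\frac12$. If $\omega_j(x)\ne0$, then (11) yields
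$$\|w_j\|\ge\tfrac12\|v\|>\tfrac13,\qquad |s_j|\le\sqrt\eta\,\|v\|\le s_0\|\phi_j(x)v\|.$$
We apply Proposition 3.3(c) to these indices and Proposition 3.3(b) to the others. In both cases,
$$f_j(w_j)=\omega_j(x)\langle(G(x)-E(x))v,v\rangle .$$
Summing over $j$, we obtain $1+f(w)=\|v\|^2+\langle G(x)v,v\rangle$, which is (10). The last assertion follows from (2) when $\alpha$ is small. □

It remains to remove the dependence of the norm on the manifold. The perturbations allowed in Theorem 4.2 form a nonseparable set for uniform convergence on the sphere, so they cannot simply be enumerated. We instead split each of them into finite-dimensional pieces.

**Proposition 4.3.** *For every integer $k\ge2$ there are a separable Hilbert space $Y$ and a function $\Psi$, of class $\mathcal C^k$ near $\mathbb S_Y$ with $\|\Psi\|_{k,\mathbb S_Y}<\infty$, having the following property.*

*For every smooth $f:X\to\mathbb R$ that vanishes near $0$ and satisfies $\|f\|_{k+3,2\mathbb B_X}\le1$, there is a linear isometry $J:X\to Y$ such that $\Psi(Jx)=f(x)$ for all $x\in\mathbb S_X$.*

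**Proof.** Identify $\mathbb R^n$ with the span of the first $n$ basis vectors of $X$, and let $\pi_n$ be the orthogonal projection onto it. Let $\mathcal E_n$ be the space of restrictions to $2\mathbb B_{\mathbb R^n}$ of smooth mappings $\mathbb R^n\to\mathcal L(\mathbb R^n)$, with the norm $\|\cdot\|_{k+1,2\mathbb B_{\mathbb R^n}}$. This space is separable.

Choose a countable dense subset of the unit ball of each $\mathcal E_n$. List all these elements in one sequence $A_i\in\mathcal E_{n_i}$, repeating each infinitely often. By successive approximation, every $A\in\mathcal E_n$ of norm at most $c$, where $c>0$, has an expansion
$$A=\sum_{l\ge0}c\,2^{-l}A_{i_l},\qquad n_{i_l}=n. \tag{12}$$

Let $Z$ be the Hilbert sum $\bigoplus_i\mathbb R^{n_i}$, and put
$$\mathbf A(x)=\bigoplus_iA_i(\pi_{n_i}x)\in\mathcal L(Z),\qquad \|x\|<2.$$
The derivatives of the summands up to order $k+1$ are bounded by $1$. Taylor's formula, applied uniformly in $i$, shows that $\mathbf A$ is $\mathcal C^k$ for the operator norm, with derivatives up to order $k$ bounded by $1$. Define
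$$Y=X\oplus Z\oplus X,\qquad\Psi(y,z,y')=16\,\langle\mathbf A(\sqrt2\,y)z,z\rangle\quad\text{for }\|y\|<\sqrt2.$$
This function has the required regularity.

Now fix $f$ as in the statement. We choose integers $0=d_{-1}=d_0<d_1<d_2<\cdots$ such that, with $P_j=\pi_{d_j}$, the mappings
$$L_j(x):=(I-P_{j-1})\nabla^2f(P_{j-2}x)P_{j-2}$$
satisfy $\|L_j\|_{k+1,2\mathbb B_X}\le2^{-j}$ for all $j\ge1$.

For $j=1,2$ this is automatic. For $j\ge3$, suppose that $d_{j-2}$ has been chosen, and consider the vectors
$$\big(D^l\nabla^2f(a)(h_1,\dots,h_l)\big)h_0,\qquad l\le k+1,$$
where $a,h_0,\dots,h_l\in\mathbb R^{d_{j-2}}$, $\|a\|\le2$ and $\|h_i\|\le1$. They form a compact set, on which $I-\pi_n$ tends uniformly to zero. Hence any sufficiently large $d_{j-1}$ will do.

Put $Q_j=P_j-P_{j-2}$ and $Q_j'=P_{j-1}-P_{j-2}$. Taylor's formula at $P_{j-2}x$ gives
$$f(P_jx)-f(P_{j-1}x)=\langle C_j(x)Q_jx,Q_jx\rangle+\langle\nabla f(P_{j-2}x),(P_j-P_{j-1})x\rangle,$$
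where
$$C_j(x)=\int_0^1(1-t)\Big[Q_j\nabla^2f(P_{j-2}x+tQ_jx)Q_j-Q_j'\nabla^2f(P_{j-2}x+tQ_j'x)Q_j'\Big]dt.$$
Since $\nabla f(0)=0$, the gradient term equals $\langle C_j'(x)P_jx,P_jx\rangle$, where
$$C_j'(x)=\int_0^1P_jL_j(tx)\,dt.$$
Both $C_j$ and $C_j'$ depend only on $P_jx$ and act in $\mathbb R^{d_j}$. The linear mappings inside $\nabla^2f$ are contractions. As elements of $\mathcal E_{d_j}$, these two fields therefore have norms at most $1$ and $2^{-j}$, respectively. Summing over $j$, we get
$$f(x)=\sum_{j\ge1}\Big(\langle C_j(x)Q_jx,Q_jx\rangle+\langle C_j'(x)P_jx,P_jx\rangle\Big). \tag{13}$$

Expand each $C_j$ by (12) with $c=1$, and each $C_j'$ with $c=2^{-j}$. Because of the repetitions, all indices occurring in these expansions can be taken distinct. Define a linear mapping $T:X\to Z$ as follows:

- at the $l$th index of the expansion of $C_j$, the component of $Tx$ is $2^{-l/2}Q_jx$;
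- at the $l$th index of the expansion of $C_j'$, it is $2^{-(j+l)/2}P_jx$;
- all other components are zero.

Each coordinate of $X$ is retained by at most two of the $Q_j$, so
$$\|Tx\|^2\le2\sum_j\|Q_jx\|^2+2\sum_j2^{-j}\|x\|^2\le6\|x\|^2.$$
By (13), $f(x)=\langle\mathbf A(x)Tx,Tx\rangle$ for $\|x\|<2$. The mapping
$$Jx=\Big(\tfrac1{\sqrt2}x,\ \tfrac14Tx,\ \big(\tfrac12I-\tfrac1{16}T^*T\big)^{1/2}x\Big)$$
is then a linear isometry with $\Psi\circ J=f$ on $\mathbb S_X$. □

**Proof of Theorem 2.3.** Take $Y$ and $\Psi$ from Proposition 4.3. Choose $\alpha>0$ so small that $N:=N_{\alpha\Psi}$ is a $(k,\varepsilon)$-Hilbertian norm on $Y$. This norm depends only on $k$ and $\varepsilon$.

Given $(M,g)$, take $u$ and $f$ from Theorem 4.2, with $m=k+3$ and this $\alpha$. Apply Proposition 4.3 to $f/\alpha$ to obtain $J$. Since $f$ is even, (2) gives
$$N(Jw)^2=\|w\|^2\big(1+f(w/\|w\|)\big)\qquad\text{for }w\ne0.$$
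By (10), $J\circ u$ is a smooth isometric embedding into $(Y,N)$, and we identify $Y$ with $X$. The assertions about $P_S$ and $d_S$ follow by applying Proposition 3.1 at each point of the image. □

## 5. Nonexistence of a smooth universal norm

We first bound a certain part of each derivative of an induced metric by one derivative of the norm. We then construct a metric that violates one of these bounds for every candidate mapping.

**Lemma 5.1.** *For every $k\ge2$ there is $c_k>0$ such that, for every $n\ge2$, there is an array $\sigma^{k,n}=(\sigma_I)$, indexed by $I=(i_1,\dots,i_{k+2})\in\{1,\dots,n\}^{k+2}$, with these properties:*

(a) *it is skew-symmetric in $(i_1,i_{k+1})$ and in $(i_2,i_{k+2})$, and $|\sigma_I|=1$ whenever $i_1\ne i_{k+1}$ and $i_2\ne i_{k+2}$;*

(b) *as a multilinear form on $\mathbb R^n$, it has norm at most $c_k\sqrt n$;*

(c) *for $S\subseteq\{1,\dots,k+2\}$ with $2\le|S|\le k$, its matrix with rows $(i_j)_{j\in S}$ and columns $(i_j)_{j\notin S}$ has operator norm at most $c_kn^{k/2}$.*

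**Proof.** Take independent uniform signs for $i_1<i_{k+1}$ and $i_2<i_{k+2}$, and extend by skew-symmetry. If $\sum t_I^2\le1$, then $\sum\sigma_It_I$ is a sum of independent signs whose squared coefficients add up to at most $4$. By Hoeffding's inequality, its absolute value exceeds $s$ with probability at most $2e^{-s^2/8}$.

The unit sphere of $\mathbb R^d$ has a $\frac1{2k+4}$-net with at most $(4k+9)^d$ points. The norm of a form with at most $k+2$ arguments is at most twice its maximum absolute value on such nets. In (c), the numbers of rows and columns are at most $n^k$. With $c_k=2c$, the probability that (b) or (c) fails is therefore at most
$$2(4k+9)^{(k+2)n}e^{-c^2n/8}+2^{k+3}(4k+9)^{2n^k}e^{-c^2n^k/8}.$$
This is less than $1$ for all $n$ when $c$ is large in terms of $k$. □

In this section, $Z$ denotes the Hilbert sum of copies $Z^{j,n}$ of $\mathbb R^n$, for $j\ge1$ and $n\ge2$. We write $z^{j,n}$ for the components of $z\in Z$, and $e_i^{j,n}$ for the basis vectors. For $k\ge2$, put
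$$R_k(h_1,\dots,h_k,a,b)=\sum_nn^{-1/2}\,\sigma^{k,n}\big(h_1^{1,n},\dots,h_k^{k,n},a^{1,n},b^{2,n}\big).$$
This form is bounded, by Lemma 5.1(b) and the Cauchy–Schwarz inequality. Hence
$$\rho_k(z)(a,b):=R_k(z,\dots,z,a,b)+R_k(z,\dots,z,b,a)$$
is a continuous homogeneous polynomial of degree $k$ in $z$, with values in the symmetric bilinear forms on $Z$.

For a bounded $(k+2)$-linear form $T$ on $Z$, define the seminorm
$$\Lambda_k(T):=\limsup_{n\to\infty}\ n^{-k-3/2}\Big|\sum_I\sigma_I^{k,n}T_I^n\Big|,$$
where
$$T_I^n:=T\big(e_{i_1}^{1,n},\dots,e_{i_k}^{k,n},e_{i_{k+1}}^{1,n},e_{i_{k+2}}^{2,n}\big).$$

**Lemma 5.2.** *The following assertions hold:*

(a) *$\Lambda_k(T)\le\|T\|$, and $\Lambda_k(D^k\rho_k)=1$;*

(b) *$\Lambda_k(T)=0$ if $T$ is symmetric in its arguments $1$ and $k+1$, or in its arguments $2$ and $k+2$;*

(c) *$\Lambda_k(T)=0$ if*
$$T(h_1,\dots,h_{k+2})=\big\langle W\big((h_j)_{j\in S}\big),W'\big((h_j)_{j\notin S}\big)\big\rangle,$$
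*where $2\le|S|\le k$ and $W,W'$ are bounded multilinear mappings into a Hilbert space.*

**Proof.** Bessel's inequality in the last argument gives $\sum_I|T_I^n|^2\le n^{k+1}\|T\|^2$. Since $\sum_I\sigma_I^2=n^k(n-1)^2$, the inequality in (a) follows from the Cauchy–Schwarz inequality.

For $T=D^k\rho_k$, the test vectors lie in the specified summands of $Z$, so only one term of the derivative survives. This gives $T_I^n=n^{-1/2}\sigma_I^{k,n}$, and hence $\Lambda_k(T)=1$.

Assertion (b) follows from skew-symmetry. For (c), Lemma 5.1(c), applied coordinatewise in the Hilbert space, gives
$$\Big|\sum_I\sigma_I^{k,n}T_I^n\Big|\le c_kn^{k/2}\cdot n^{|S|/2}\|W\|\cdot n^{(k+2-|S|)/2}\|W'\|=O(n^{k+1}).\qquad\square$$

**Proposition 5.3.** *Let $N$ be a smooth equivalent norm on $X$, and put $Q=N^2$. Let $g$ be a smooth Riemannian metric on an open set $V\subseteq X\oplus Z$, and let $u:V\to(X,N)$ be smooth and isometric. For every $p\in V$, every unit vector $v_0$ and every $k\ge2$,*
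$$2\Lambda_k\big(D^kg(p)|_Z\big)\le\big\|D^{k+2}Q(Du(p)v_0)\big\|\,\|D^2u(p)\|^k\,\|Du(p)\|^2. \tag{14}$$
*Here all $k+2$ arguments of $D^kg(p)$ are restricted to $Z$.*

**Proof.** Put $w=Du(p)v_0$, which is nonzero. Differentiate the identity $g_p(v,v)=Q(Du(p)v)$ at $(p,v_0)$, in the directions $h_1,\dots,h_k$ for $p$ and $h_{k+1},h_{k+2}$ for $v$. Faà di Bruno's formula gives
$$2D^kg(p)(h_1,\dots,h_k)(h_{k+1},h_{k+2})=\sum D^lQ(w)(U_{S_1},\dots,U_{S_l}).$$
The sum runs over the partitions $\{S_1,\dots,S_l\}$ of $\{1,\dots,k+2\}$, and
$$U_S=\begin{cases}D^{|S|+1}u(p)\big((h_j)_{j\in S},v_0\big)&\text{if }S\subseteq\{1,\dots,k\},\\ D^{|S|}u(p)\big((h_j)_{j\in S}\big)&\text{if }S\text{ contains exactly one of }k+1,\,k+2,\\ 0&\text{if }S\text{ contains both.}\end{cases}$$

Suppose that a partition has a block with at least $k+1$ elements. Either its term is zero, or that block consists of $1,\dots,k$ and one of $k+1,k+2$. In the latter case, Lemma 5.2(b) applies because $D^{k+1}u(p)$ is symmetric.

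If a partition has a block $S$ with $2\le|S|\le k$, the Riesz representation theorem puts its term in the form of Lemma 5.2(c), with $W=U_S$.

Thus $\Lambda_k$ vanishes on every term except possibly that of the partition into singletons. The norm of this term is at most the right-hand side of (14), and Lemma 5.2(a) concludes the proof. □

The mapping $p\mapsto Du(p)v_0$ in (14) is not known in advance, but it is Lipschitz near any given point. The next lemma deals with all Lipschitz mappings at once, by testing each of them at a point that encodes it.

**Lemma 5.4.** *Let $\mathcal S\subseteq X$ be closed, let $\beta:\mathcal S\to[0,\infty[$ be continuous, and let $k\ge1$. There is a locally finite sequence of nonnegative smooth functions $\mu_j$ on $X$, each bounded together with each of its derivatives, such that $\mu=\sum_j\mu_j$ has the following property.*

*For every $k$-Lipschitz mapping $w:\frac1k\mathbb B_X\to\mathcal S$, there is $x\in\frac1k\mathbb B_X$ with $\mu(x)>\beta(w(x))$.*

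**Proof.** Let $\mathcal P$ be the set of these Lipschitz mappings, and let $(a_j)_{j\ge1}$ be dense in $\frac1k\mathbb B_X$. Define
$$\kappa(w)=\Big(\tfrac1k\,2^{-j}\Phi(w(a_j))\Big)_{j\ge1}\in\ell_2(H)=X.$$
Then $\kappa$ is an injective mapping of $\mathcal P$ into $\frac1k\mathbb B_X$.

Suppose that $x_n=\kappa(w_n)$ converges to $x$. By (4), each sequence $(w_n(a_j))_n$ is Cauchy. The common Lipschitz bound implies that $w_n$ converges pointwise to some $w\in\mathcal P$. It follows that $x=\kappa(w)$ and $w_n(x_n)\to w(x)$. Therefore $F=\kappa(\mathcal P)$ is closed, and
$$b(\kappa(w)):=\beta\big(w(\kappa(w))\big)$$
defines a continuous function on $F$.

Every point of $X$ thus has a neighborhood on whose intersection with $F$ the function $b$ is bounded. Use (3) with radial bumps supported in such neighborhoods. Choose $m_j>0$ with $b<m_j$ on $F\cap\operatorname{supp}\phi_j$, and put $\mu_j=m_j\phi_j^2$. Then $\mu>b$ on $F$, so we can take $x=\kappa(w)$. □

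**Proof of Theorem 2.4.** Put $Q=N^2$ and $\mathcal S=\{N=1\}$. For each $k>m$, apply Lemma 5.4 to
$$\beta_k(y)=k^{k+2}\|D^{k+2}Q(y)\|,$$
and denote the resulting functions by $\mu_{k,j}$ and $\mu_k=\sum_j\mu_{k,j}$.

We construct $g$ on $X\oplus Z$, which is isometric to $X$, by the method of Borel's lemma. Let $\chi$ be a radial bump on $Z$ equal to $1$ near $0$. For $0<t_{k,j}\le1$, put
$$\gamma_{k,j}(x,z)=\mu_{k,j}(x)\,\chi(z/t_{k,j})\,\rho_k(z),$$
regarded as a bilinear form on $X\oplus Z$ that depends only on the $Z$-components of its arguments. Since $\rho_k$ is homogeneous of degree $k$, we have $\|\gamma_{k,j}\|_{k-1,X\oplus Z}=O(t_{k,j})$ for fixed $k$ and $j$. Choose $t_{k,j}$ so that this norm is at most $\varepsilon2^{-k-j}$.

The locally finite sum $\gamma_k=\sum_j\gamma_{k,j}$ is smooth, and $\|\gamma_k\|_{k-1,X\oplus Z}\le\varepsilon2^{-k}$. Define
$$g=\langle\cdot,\cdot\rangle+\sum_{k>m}\gamma_k.$$
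For every $l$, a tail of this series converges uniformly with its first $l$ derivatives. Thus $g$ is a smooth Riemannian metric, it can be differentiated term by term, and $\|g-\langle\cdot,\cdot\rangle\|_{m,X\oplus Z}\le\varepsilon$.

Near each point of $X\times\{0\}$ we have $\gamma_k(x,z)=\mu_k(x)\rho_k(z)$. Consequently,
$$g_{(x,0)}=\langle\cdot,\cdot\rangle,\qquad D^kg(x,0)|_Z=\mu_k(x)D^k\rho_k\quad\text{for }k>m. \tag{15}$$

Suppose that $u$ is a smooth isometric mapping of a neighborhood of the origin into $(X,N)$. Choose $k>m$ so large that $u$ is defined near the closed ball of radius $1/k$, with $\|Du\|\le k$ and $\|D^2u\|\le k$ on that ball.

Fix a unit vector $v_0$ and put $w(x)=Du(x,0)v_0$. Then $w$ is $k$-Lipschitz on $\frac1k\mathbb B_X$, and it takes its values in $\mathcal S$ by (15). Combining (14), (15) and Lemma 5.2(a), we find
$$2\mu_k(x)\le\beta_k(w(x))\qquad\text{for all }x\in\tfrac1k\mathbb B_X .$$
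This contradicts the choice of $\mu_k$. □

**Corollary 5.5.** *For every Riemannian Hilbert manifold $M_0$, there is a complete smooth Riemannian metric on $X$ for which no neighborhood of the origin has a smooth isometric immersion into $M_0$.*

**Proof.** By Theorem 4.2, $M_0$ has a smooth isometric embedding into $(X,N)$ for some smooth equivalent norm $N$. Take the metric given by Theorem 2.4 for this norm. □

## 6. Final comments

The separability of the target is essential in Theorem 2.4. Let $\Gamma$ be the set of all smooth even functions $f$ on $X$ that vanish on $\frac14\mathbb B_X$ and satisfy $\|f\|_{k,2\mathbb B_X}\le\alpha$. It has the cardinality of the continuum. On the Hilbert sum $Y=\bigoplus_{f\in\Gamma}X$, put
$$F(w)=\sum_{f\in\Gamma}f(w_f).$$
As in the proof of Theorem 4.2, this sum is locally finite and $\|F\|_{k,\mathbb S_Y}\le25\alpha$. For small $\alpha$, the norm $N_F$ is smooth, and Theorem 4.2 embeds every separable Riemannian Hilbert manifold isometrically into one summand of $(Y,N_F)$.

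For the Hilbert norm, the right-hand side of (14) vanishes. The case $k=2$, which reflects the Gauss equation, then gives an obstruction without any diagonal argument. For general norms, no bounded range of $k$ can serve in this way. Indeed, (14) uses only $k+2$ derivatives of the norm, and Theorem 2.3 provides universal norms with that many derivatives.

Theorem 2.3 asserts neither that the image is closed when $M$ is complete, nor that the neighborhood $W$ has uniform thickness. Uniformly thick tubular neighborhoods impose global restrictions even in finite dimensions, as Petrunin [12] showed for Euclidean targets. It would be of interest to determine which Hilbert manifolds admit them for the norms constructed here, since this would give an analogue of the quantitative results of [5].

Finally, Lemma 5.2(c) uses the fact that the target is isomorphic to a Hilbert space. We do not know whether some other separable Banach space with a smooth norm contains all separable Riemannian Hilbert manifolds.
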